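\documentclass[12pt,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bt}{{\bm{\theta}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title[Sufficient statistics following sequential experiments]{Sufficient statistics for tests following sequential experiments of any length: a sharp finite-sample bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adusumilli (2023) showed that the sample size and the terminal score of each treatment are asymptotically sufficient for testing after a sequential experiment. That result is local to one parameter value, and it assumes a bounded horizon and a fixed number of treatments. For smooth parametric models we prove a finite-sample version without these three restrictions. The statistic has the same dimension, with a recursive estimator in place of the score. Suppose each of $K$ treatments is sampled at least $m$ times, and sampling and stopping are otherwise arbitrary. Then the power function of every test is matched to within $C\sqrt{K/m}$, uniformly over a compact parameter set, by a test that uses only this statistic. We prove a lower bound of the same order in continuous curved exponential families. In those families the reduction is asymptotically lossless for all designs if and only if $K=o(m)$.
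\end{abstract}
\maketitle

\section{Introduction}

A sequential experiment produces a long record of assignments and outcomes. A researcher who wants to test a hypothesis afterwards must decide how much of this record to use. Adusumilli (2023, Theorems 1(ii) and 3(ii)) showed that very little is needed. Along subsequences, the local asymptotic power of any test equals that of a test which uses two quantities for each treatment: how often it was sampled, and the sum of its scores at a reference parameter $\theta_0$.

That theorem has three restrictions, besides a batching condition that was later removed by Adusumilli (2026). The parameters must lie within $O(n^{-1/2})$ of $\theta_0$. The experiment must end after $O(n)$ observations. The number of treatments $K$ must be fixed. The theorem also gives no bound on the power lost in a finite sample.

We remove the three restrictions and determine the order of the loss. To do so we evaluate each score at the current estimate of the parameter, which leads to the classical recursion
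\[
\tilde\theta_i=\tilde\theta_{i-1}+\frac1i\,I(\tilde\theta_{i-1})^{-1}\psi_{\tilde\theta_{i-1}}(Y_i).
\]
Here $\psi$ is the score and $I$ the information matrix. Theorem \ref{thm:main} states that if treatment $a$ is sampled at least $m_a$ times, then the sample sizes and the final estimates reproduce the power function of any test with error at most
\[
C\Big(\sum_{a=1}^K\frac1{m_a}\Big)^{1/2}.
\]
The bound is uniform over a compact parameter set. The constant does not depend on $K$, on the sampling rule or on the stopping rule, and the expected length of the experiment may be infinite. Theorem \ref{thm:local} is a version for local alternatives that needs no minimum sample size.

The main difficulty is the dependence on $K$. Summarizing a treatment by an efficient estimator leaves an error of order $m^{-1/2}$ in its log-likelihood. An adaptive design can bias each of these errors, so a direct argument gives only $K/\sqrt m$. We show that for the recursive estimator the error is a martingale, up to terms of order $1/m$. The errors therefore cancel across treatments under every design.

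Theorem \ref{thm:lower} shows that the rate is sharp. In any continuous curved exponential family, and for every $K\ge2$, there is a sequential experiment in which the power loss has order $\min\{1,\sqrt{K/m}\}$. The same lower bound holds for the score statistic of Adusumilli (2023) and for the maximum likelihood estimator (MLE).

Our results strengthen the sufficiency part of the earlier theorems. They require more smoothness than differentiability in quadratic mean, and they cover parametric models only. The matching test belongs to the original experiment, so we neither use nor assert a Gaussian limit.

\subsection{Related literature}

Asymptotic representations are due to Le Cam (1979) for stopping times and to Hirano and Porter (2023) for batched experiments. Adusumilli (2023) derived the reduction to sample sizes and scores from them. Adusumilli (2026) treats fully adaptive sampling, and Higbee (2026) treats continuous treatments. These are local limit theorems. Van den Akker, Werker and Zhou (2025) and Shen et al.\ (2026) obtain local asymptotic normality for adaptive experiments under regularity or stability conditions on the policy. We know of no earlier sufficiency bound that is uniform over designs, horizons and parameter values, or that allows $K$ to grow.

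For fixed sample sizes, asymptotic sufficiency goes back to Wald (1943) and Le Cam (1956), and rates were given by Pfanzagl (1972) and Michel (1978). From this literature we take the method of comparing the model with a family that factorizes exactly. The role of curvature in the information lost by an estimator was identified by Efron (1975), following Fisher and Rao. Akahira and Takeuchi (1989) study higher-order efficiency when the statistician chooses the stopping rule. Here the stopping rule is arbitrary.

The recursive estimator is due to Sakrison (1965). See also Fabian (1978), and Amari (1998), where it appears as online natural gradient. Those papers concern its efficiency as an estimator. Our Lyapunov argument is of a kind that is standard in stochastic approximation. Our lower bound borrows from variable-length coding (Polyanskiy, Poor and Verd\'u, 2011) the idea of stopping as soon as one codeword becomes likely.

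\subsection{Examples}

The following designs illustrate the three restrictions.

\subsubsection{Boundary designs}
The experiment continues until a cumulative difference of outcomes leaves an interval. The stopping time is unbounded, and its order of magnitude depends on the parameter.

\subsubsection{Group sequential trials}
A confidence set is built by testing many null values. Most of them are not local to the value around which the trial was designed.

\subsubsection{Bandit experiments}
Many treatments are compared. Poor ones are dropped early, while good ones may be sampled far more often.

\section{Sufficient statistics in fully adaptive experiments}

\subsection{Setup and assumptions}

There are $K$ treatments. Treatment $a$ yields iid outcomes $Y_{a,1},Y_{a,2},\dots$ with density $p_{\theta_a}$ with respect to a $\sigma$-finite measure $\nu$, independently across treatments. Each $\theta_a$ lies in a compact set $\Theta\subset\mathbb R^d$, and $\bt=(\theta_1,\dots,\theta_K)$. We use one model for all treatments to save notation. The upper bounds hold equally if each treatment follows one of finitely many models.

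Write $E_\theta$ for expectation under $p_\theta$, and set
\[
\ell_\theta=\ln p_\theta,\quad \psi_\theta=\nabla\ell_\theta,\quad
I(\theta)=E_\theta[\psi_\theta\psi_\theta^\intercal],\quad
D(t,\theta)=E_t[\ell_t-\ell_\theta].
\]

\begin{asm}\label{asm:smooth}
The model is defined and identifiable on a bounded, open, convex set $\mathcal O\supset\Theta$, on which $I(\theta)$ is invertible. For every $y$, the density $p_\theta(y)$ is positive and four times continuously differentiable in $\theta$. There is a function $M\ge1$ such that $|\nabla^j\ell_\theta|\le M$ for $1\le j\le4$ and $\theta\in\mathcal O$, and $\sup_{\theta\in\mathcal O}E_\theta M^{12}<\infty$.
\end{asm}

This is a condition of Cram\'er's type. It covers regular full and curved exponential families, as well as logistic and Student location-scale models.

A \emph{design} is any rule that uses past outcomes and independent randomization either to choose the next treatment or to stop. We require only that it stop almost surely under each parameter value considered. Let $X$ be the complete record, including the randomization, and let $N_a$ be the final sample size of treatment $a$. Write $\E_\bt$ for expectation in the experiment. The likelihood is
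\[
L_\bt(X)=\prod_a\prod_{i\le N_a}p_{\theta_a}(Y_{a,i}).
\]
A test is a measurable function $\varphi(X)\in[0,1]$.

Fix a compact set $\Theta'\subset\mathcal O$ whose interior contains $\Theta$. Let $\hat\theta_{a,i}$ be a measurable MLE over $\Theta'$ based on the first $i$ outcomes of treatment $a$. Given an integer $m_a\ge1$, put $\tilde\theta_{a,m_a}=\hat\theta_{a,m_a}$ and
\begin{equation}\label{eq:rec}
\tilde\theta_{a,i}=\tilde\theta_{a,i-1}+\frac1i\,I(\tilde\theta_{a,i-1})^{-1}\psi_{\tilde\theta_{a,i-1}}(Y_{a,i}),\qquad i>m_a.
\end{equation}
If the sequence leaves $\Theta'$, it is held constant from then on. Our statistic is
\[
S=(N_a,\tilde\theta_a)_{a\le K},\qquad \tilde\theta_a:=\tilde\theta_{a,N_a}.
\]

\subsection{Finite-sample representation theorem}

Define the approximate likelihood
\begin{equation}\label{eq:g}
g_\bt(S)=\prod_{a}e^{-N_aD(\tilde\theta_a,\theta_a)}\,\I\big\{\tilde\theta_a\in\Theta',\ |\tilde\theta_a-\theta_a|\le N_a^{-1/3}\big\}.
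\end{equation}

\begin{thm}\label{thm:main}
Under Assumption \ref{asm:smooth} there is a constant $C$, depending only on the model, $\Theta$ and $\Theta'$, with the following property. Take any $K$, any $m_1,\dots,m_K$, and any design with $N_a\ge m_a$ for all $a$. Put $\varepsilon=(\sum_a1/m_a)^{1/2}$.

(i) There is a function $f(X)\ge0$, not depending on $\bt$, such that
\[
\sup_{\bt\in\Theta^K}\E_\bt\left|\frac{g_\bt(S)f(X)}{L_\bt(X)}-1\right|\le C\varepsilon .
\]

(ii) For every test $\varphi(X)$ there is a test $\bar\varphi(S)$ such that, for every measurable set $B$,
\begin{equation}\label{eq:match}
\sup_{\bt\in\Theta^K}\big|\E_\bt\big[(\varphi(X)-\bar\varphi(S))\,\I\{S\in B\}\big]\big|\le C\varepsilon .
\end{equation}
In particular, the two power functions differ by at most $C\varepsilon$ on $\Theta^K$.
\end{thm}

The same $\bar\varphi$ serves all of $\Theta^K$, so the theorem applies to composite hypotheses with nuisance parameters. If $\varphi$ has level $\alpha$, then $\alpha\bar\varphi/(\alpha+C\varepsilon)$ also has level $\alpha$ in the finite sample, and it loses at most $C\varepsilon(1+1/\alpha)$ in power.

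When $K$ is small one can use the MLE instead of the recursion.

\begin{prop}\label{prop:mle}
Theorem \ref{thm:main} holds with $\hat\theta_{a,N_a}$ in place of $\tilde\theta_a$ if $\varepsilon$ is replaced by $\sum_am_a^{-1/2}$.
\end{prop}

\subsection{Characterization of optimal tests}

Let $w_0$ and $w_1$ be probability measures on the null and alternative sets. For $\gamma\ge0$, define
\[
\varphi^*(S)=\I\left\{\int g_\bt(S)\,dw_1(\bt)>\gamma\int g_\bt(S)\,dw_0(\bt)\right\}.
\]

\begin{prop}\label{prop:wap}
In the setting of Theorem \ref{thm:main}, every test $\varphi$ with $\int\E_\bt[\varphi]\,dw_0\le\int\E_\bt[\varphi^*]\,dw_0$ satisfies
\[
\int\E_\bt[\varphi]\,dw_1\le\int\E_\bt[\varphi^*]\,dw_1+C(1+\gamma)\varepsilon .
\]
\end{prop}

The weights are arbitrary, and point masses give the power envelope. The design enters $\varphi^*$ only through the choice of $\gamma$.

\subsection{Alpha-spending criterion}

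The stopping time $\tau=\sum_aN_a$ is a function of $S$. Hence \eqref{eq:match} gives
\begin{equation}\label{eq:spend}
\sum_{t}\big|\E_\bt[\varphi\,\I\{\tau=t\}]-\E_\bt[\bar\varphi\,\I\{\tau=t\}]\big|\le2C\varepsilon .
\end{equation}
The matching test thus reproduces the whole schedule of rejection probabilities. Theorem 2 of Adusumilli (2023) gives an asymptotic statement of this kind for a fixed number of interim analyses. In \eqref{eq:spend} their number is unrestricted.

\section{Local alternatives}

Suppose now that $|\theta_a-\theta_0|\le H/\sqrt n$ for all $a$, where $\theta_0\in\Theta$ is known. The initial sample is then unnecessary. Set $\tilde\theta_{a,n}=\theta_0$, number the outcomes of treatment $a$ from $n+1$ onwards, and run \eqref{eq:rec}. Let $S^{\rm loc}=(N_a,\tilde\theta_{a,n+N_a})_{a\le K}$.

\begin{thm}\label{thm:local}
Under Assumption \ref{asm:smooth}, for every $n,K,H$, every design and every test $\varphi$, there is a test $\bar\varphi(S^{\rm loc})$ such that
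\[
\big|\E_\bt[\varphi]-\E_\bt[\bar\varphi]\big|\le C(1+H^3)\sqrt{K/n}
\]
for all $\bt\in\Theta^K$ with $\max_a|\theta_a-\theta_0|\le H/\sqrt n$. The constant $C$ depends only on the model, $\Theta$ and $\Theta'$.
\end{thm}

The statistics of Adusumilli (2023) are
\[
q_a=N_a/n,\qquad x_a=n^{-1/2}I(\theta_0)^{-1/2}\sum_i\psi_{\theta_0}(Y_{a,i}).
\]
If the horizon is bounded, so that $N_a\le Tn$ for a fixed $T$, they agree with ours to first order. Indeed, under $\theta_0$,
\begin{equation}\label{eq:link}
x_a=\sqrt n\,(1+q_a)\,I(\theta_0)^{1/2}(\tilde\theta_{a,n+N_a}-\theta_0)+O_P(n^{-1/2}).
\end{equation}
Our method also gives a bound for $(q_a,x_a)$ themselves, but this bound grows with the horizon.

\begin{prop}\label{prop:score}
If $N_a\le Tn$ for all $a$, then Theorem \ref{thm:local} holds for the statistic $(q_a,x_a)_{a\le K}$ with the bound $C_H\sqrt{TK/n}$, where $C_H$ may also depend on $H$.
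\end{prop}

\section{Sharpness of the bounds}

In a full exponential family the sample sizes and scores are exactly sufficient. A lower bound therefore needs curvature. We also impose a continuity condition, since with discrete outcomes the digits of a real-valued statistic can encode the whole likelihood.

\begin{asm}\label{asm:curved}
The model is $\ell_\theta(y)=\eta(\theta)^\intercal z(y)-\Lambda(\eta(\theta))$, where $\eta$ is a $C^4$ map into the interior of the natural parameter space. For some $j$, the law of $z(Y_1)+\dots+z(Y_j)$ has a nonzero absolutely continuous component. There are an interior point $\theta_0$ of $\Theta$ and a unit vector $u$ such that the second derivative $\ddot\eta(\theta_0)[u,u]$ is not in the range of $\dot\eta(\theta_0)$.
\end{asm}

Examples are $N(\theta,\theta^2)$ with $\theta>0$, and the standardized bivariate normal with unknown correlation.

\begin{thm}\label{thm:lower}
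Under Assumptions \ref{asm:smooth} and \ref{asm:curved} there are positive constants $c,C,h,m_1$ such that the following holds for all $K\ge2$ and $m\ge m_1$. Let $S$ consist of the sample sizes together with one of the following: the recursive estimators started at $m$, the MLEs, or the sums of scores at $\theta_0$. Then there are a design with all $N_a\ge m$ and a test $\varphi$ such that every test $\bar\varphi(S)$ satisfies
\[
\sup_{\max_a|\theta_a-\theta_0|\le h/\sqrt m}\big|\E_\bt[\varphi]-\E_\bt[\bar\varphi]\big|\ge c\min\big\{1,\sqrt{K/m}\big\}.
\]
If $K\ge m^{1/5}$, the design can be chosen with $N_a\le Cm$ for all $a$.
\end{thm}

For these models, the worst-case power loss of our statistic therefore has order exactly $\min\{1,\sqrt{K/m}\}$. The rate in Proposition \ref{prop:mle} is also sharp for each fixed $K\ge2$.

Taking $m=n$ and using Proposition \ref{prop:score}, we also find how far the original reduction extends. For fixed, sufficiently large $T$ and $H$, the statistics $(q_a,x_a)$ match all local power functions asymptotically, under all designs, if and only if $K=o(n)$.

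\section{Applications}

\subsection{Boundary designs}
Theorem \ref{thm:local} applies to a horizontal boundary design without truncating its stopping time. If monitoring starts after $m$ outcomes on each of two treatments, Theorem \ref{thm:main} gives an error of $O(m^{-1/2})$ for local and distant parameters at once.

\subsection{Group sequential trials}
Take $m_a$ to be the first-stage sample size. One statistic $S$ then serves every null value, so no drifting null is needed. By \eqref{eq:spend}, any spending constraint is preserved up to $O(\varepsilon)$ in total.

\subsection{Bandit experiments}
Suppose an algorithm samples each treatment $m$ times and then allocates in any way it likes. Whenever $K/m$ is small, the sample sizes and recursive estimates are nearly sufficient. No condition is needed on the gaps between treatments or on the stability of the allocation.

\section{Conclusion}

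In smooth parametric models, a sample size and one estimate per treatment suffice for testing after a sequential experiment of any length. The error is $O(\sqrt{K/m})$, and this order cannot be improved in general for the statistics considered here.

Two questions remain open. We do not know whether the MLE also attains the rate $\sqrt{K/m}$; our upper bound for it is $K/\sqrt m$. Our lower bound also uses at least two treatments, so it does not cover $K=1$.

\appendix

\section{Proofs}

Constants $c,C$ and the constants in $O(\cdot)$ depend only on the model, $\Theta$ and $\Theta'$. We let $m_0$ be a sufficiently large constant of the same kind. In particular, every point within $3m_0^{-1/3}$ of $\Theta$ is interior to $\Theta'$. Lemmas \ref{lem:fact}--\ref{lem:loss} are stated and proved in Appendix B.

Every integrand that we differentiate, and each derivative that we use, is bounded by $CM^5p_t$. The map $t\mapsto M^5p_t$ is continuous in $L^1(\nu)$, by Scheff\'e's lemma and the moment bound. We may therefore differentiate under the integral sign.

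Since $|\nabla p_t|\le Mp_t$ and $|\nabla^2p_t|\le2M^2p_t$, every function $F$ with $|F|\le M^2$ satisfies
\begin{equation}\label{eq:basic}
E_\theta F=E_tF+(\theta-t)^\intercal E_t[F\psi_t]+O(|\theta-t|^2)=E_tF+O(|\theta-t|).
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

We may assume $\varepsilon\le1$ and $m_a\ge m_0$ for all $a$. Otherwise both claims are trivial for large $C$, with $f=0$. In Steps 1--3 we consider one treatment, with parameter $\theta$, and omit the index $a$. Put $\delta_i=\theta-\tilde\theta_i$.

\subsubsection*{Step 1: One observation}
Let $i>m$ and condition on the first $i-1$ outcomes. Write $t=\tilde\theta_{i-1}$ and $\delta=\delta_{i-1}$, and suppose that $|\delta|\le3(i-1)^{-1/3}$. Set
\[
v=I(t)^{-1}\psi_t(Y_i),\qquad M=M(Y_i),\qquad \omega_i=i|\delta|^6+i^{-2}.
\]
Then $|v|\le CM$. Considering separately the cases $|\delta|^2\ge1/i$ and $|\delta|^2<1/i$ shows that $|\delta|^4\le\omega_i$. By \eqref{eq:basic},
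\begin{equation}\label{eq:v}
E_\theta v=\delta+O(|\delta|^2),\qquad E_\theta[vv^\intercal]=I(t)^{-1}+O(|\delta|).
\end{equation}

The derivatives of $D$ in its first argument are
\[
\nabla_1D(t,\theta)=-E_t[(\ell_\theta-\ell_t)\psi_t],\qquad
\nabla_1^2D(t,\theta)=I(t)+A,
\]
where $A=-\int(\ell_\theta-\ell_t)\nabla^2p_t\,d\nu$. The third derivative is bounded. Let $b(t)=-\int\tr(I(t)^{-1}\nabla^2p_t)\,\psi_t\,d\nu$, which is bounded on $\Theta'$. Then
\begin{equation}\label{eq:A}
A=O(|\delta|),\qquad \tr(I(t)^{-1}A)=b(t)^\intercal\delta+O(|\delta|^2).
\end{equation}

The function
\[
\rho_{t,\theta}=\ell_\theta-\ell_t+D(t,\theta)+\nabla_1D(t,\theta)^\intercal I(t)^{-1}\psi_t
\]
is the residual of $\ell_\theta-\ell_t$ after projection on the span of $1$ and $\psi_t$ in $L^2(p_t)$. It is therefore also the residual of $\ell_\theta-\ell_t-\delta^\intercal\psi_t$, which is $O(|\delta|^2M)$. Because $\rho_{t,\theta}$ is orthogonal to $1$ and $\psi_t$, the first two terms of \eqref{eq:basic} vanish for it. Thus
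\begin{equation}\label{eq:rho}
|\rho_{t,\theta}|\le C|\theta-t|^2M,\qquad |E_\theta\rho_{t,\theta}|\le C|\theta-t|^4.
\end{equation}
These two bounds hold for all $t,\theta\in\Theta'$.

Suppose also that $|\delta_i|\le3i^{-1/3}$. A Taylor expansion of $D(t+v/i,\theta)$ gives
\begin{equation}\label{eq:step}
\ell_\theta(Y_i)+iD(\tilde\theta_i,\theta)-(i-1)D(\tilde\theta_{i-1},\theta)=\chi_i+\xi_i+\zeta_i,
\end{equation}
where $|\zeta_i|\le\bar\zeta_i:=CM^3/i^2$ and
\begin{align*}
\chi_i&=\ell_t(Y_i)+\frac{v^\intercal I(t)v+b(t)^\intercal v}{2i},\\
\xi_i&=\rho_{t,\theta}(Y_i)+\frac{v^\intercal Av-b(t)^\intercal v}{2i}.
\end{align*}
The term $\chi_i$ does not involve $\theta$. The variables $\xi_i$ and $\bar\zeta_i$ are defined for every value of $Y_i$. By \eqref{eq:v} and \eqref{eq:A}, the mean of $v^\intercal Av-b(t)^\intercal v$ is $O(|\delta|^2)$. Together with \eqref{eq:rho}, this yields
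\begin{equation}\label{eq:xi}
|E_\theta\xi_i|+E_\theta\big[\xi_i^2+\bar\zeta_i+\bar\zeta_i^2\big]\le C(|\delta|^4+i^{-2})\le C\omega_i.
\end{equation}
If $M\le i^{1/3}$, then $|\xi_i|+\bar\zeta_i\le Ci^{-1/3}$.

\subsubsection*{Step 2: A Lyapunov function}
Let $V_i=i^2|\delta_i|^6+B_0/i$, where the constant $B_0$ is chosen below. Continue to assume $|\delta|\le3(i-1)^{-1/3}$. Since $\delta_i=\delta-v/i$, the increment of $V$ is
\[
\Delta V_i=(2i-1)|\delta|^6-6i|\delta|^4\delta^\intercal v+O\big(|\delta|^4M^2+i^{-4}M^6\big)-\frac{B_0}{i(i-1)}.
\]
For large $m_0$, \eqref{eq:v} gives
\[
E_\theta\Delta V_i\le-3i|\delta|^6+C|\delta|^4+(C-B_0)i^{-2}.
\]
Now $C|\delta|^4\le i|\delta|^6+C^3i^{-2}$, so we can fix $B_0$ such that the first inequality below holds:
\begin{equation}\label{eq:V}
E_\theta\Delta V_i\le-\omega_i,\qquad E_\theta(\Delta V_i)^2\le Ci^{-1/3}\omega_i.
\end{equation}
The second follows by squaring the expansion and using $i^2|\delta|^{10}\le Ci^{-1/3}\omega_i$ and $\omega_i\le C/i$. If $M\le i^{1/3}$, then $|\Delta V_i|\le Ci^{-1/3}$.

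\subsubsection*{Step 3: The factorization}
Let $F_m^0$ and $R_m^0$ be the event and remainder of Lemma \ref{lem:mle}. For $N\ge m$ and $r\in\{1,3\}$, let $\A^r_N$ be the event that
\begin{itemize}
\item $F_m^0$ holds;
\item $M(Y_i)\le i^{1/3}$ for $m<i\le N$;
\item $|\delta_i|\le ri^{-1/3}$ for $m\le i\le N$.
\end{itemize}
Define $F_N$ in the same way, but with the last condition replaced by
\[
\tilde\theta_i\in\Theta'\quad\text{and}\quad|\tilde\theta_i-\tilde\theta_N|\le2i^{-1/3}\qquad\text{for }m\le i\le N.
\]
The event $F_N$ does not involve $\theta$. By the triangle inequality,
\begin{equation}\label{eq:sandwich}
\A^1_N\ \subset\ \mathcal S_N:=F_N\cap\{|\delta_N|\le N^{-1/3}\}\ \subset\ \A^3_N.
\end{equation}

On $\A^3_N$, put $R_N=R_m^0+\sum_{m<i\le N}(\xi_i+\zeta_i)$. Summing \eqref{eq:step} gives
\[
\sum_{i\le N}\ell_\theta(Y_i)=-ND(\tilde\theta_N,\theta)+\Big(\sum_{i\le m}\ell_{\hat\theta_m}(Y_i)+\sum_{m<i\le N}\chi_i\Big)+R_N.
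\]
For each treatment, multiply $\I\{F_{N}\}$ by the exponential of the term in parentheses, both evaluated at $N=N_a$. Let $f(X)$ be the product of these factors. Then
\[
Z:=\frac{g_\bt(S)f(X)}{L_\bt(X)}=\prod_ae^{-R_{a,N_a}}\I\{\mathcal S_{a,N_a}\}.
\]

We need two further bounds for a single treatment. On $\A^1_m$, stop $V$ at the first $i$ with $|\delta_i|>i^{-1/3}$. By \eqref{eq:V} the stopped process is a nonnegative supermartingale, and it exceeds $1$ if it is stopped. Lemma \ref{lem:mle} gives $E_\theta[V_m;\A^1_m]\le C/m$ and $P_\theta(\A^1_m)\ge1-C/m$. Also $\sum_{i>m}P_\theta(M>i^{1/3})\le C/m$. The maximal inequality and summation of \eqref{eq:V} therefore give
\begin{equation}\label{eq:exit}
P_\theta\Big(\bigcap_{N\ge m}\A^1_N\Big)\ge1-\frac Cm,\qquad
E_\theta\sum_{i>m}\omega_i\I\{\A^1_{i-1}\}\le\frac Cm.
\end{equation}

\subsubsection*{Step 4: A bound on $\E_\bt(1-Z)_+$}
Since $N_a\ge m_a$, we may regard the randomization and the first $m_a$ outcomes of every treatment as revealed at time zero. Each later step reveals one new outcome, from a treatment determined by the past. Given the past, this outcome has density $p_{\theta_a}$. The bounds of Steps 1 and 2 thus hold conditionally in the filtration of the experiment.

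By \eqref{eq:exit}, all the events $\A^1_{a,N_a}$ hold with probability at least $1-C\varepsilon^2$. When they do, $(1-Z)_+\le|\sum_aR_{a,N_a}|$, and this is at most
\[
\Big|\sum_aR^0_{a,m_a}\I\{\A^1_{a,m_a}\}\Big|
+\Big|\sum_{a,i}\xi_{a,i}\I\{\A^1_{a,i-1}\}\Big|
+\sum_{a,i}\bar\zeta_{a,i}\I\{\A^1_{a,i-1}\},
\]
where $i$ runs over $m_a<i\le N_a$.

The first sum has independent terms, whose means and second moments are $O(1/m_a)$ by Lemma \ref{lem:mle}. Arrange the second sum in order of sampling, and split it into a martingale and its compensator. By \eqref{eq:xi} and \eqref{eq:exit}, the martingale has second moment at most $C\varepsilon^2$. The compensator and the third sum have expected absolute value at most $C\varepsilon^2$. Hence
\begin{equation}\label{eq:low}
\E_\bt(1-Z)_+\le C\varepsilon.
\end{equation}

\subsubsection*{Step 5: A bound on $\E_\bt Z$}
We must also show that the approximate likelihood puts little mass on records that are rare under $\bt$. On $\A^3_{i-1}$, let $y_i=-\xi_i+\bar\zeta_i+B_1\Delta V_i$. By \eqref{eq:xi} and \eqref{eq:V},
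\[
E_\theta[y_i+y_i^2]\le\big(C-B_1+CB_1^2i^{-1/3}\big)\omega_i.
\]
Choose $B_1=2C$. Then choose $m_0$ so large that the right side is nonpositive and $y_i\le1$ on $\A^3_i$.

The polynomial $1+y+y^2$ is positive everywhere and dominates $e^y$ for $y\le1$. Therefore, conditionally on the past,
\[
E_\theta\big[e^{-\xi_i-\zeta_i+B_1\Delta V_i}\I\{\A^3_i\}\big]\le1.
\]
It follows that the product $\prod_ae^{-R_a+B_1V_a}\I\{\A^3_a\}$, evaluated at the current sample sizes, is a nonnegative supermartingale. By \eqref{eq:sandwich}, its terminal value is at least $Z$.

At time zero its factors are independent. Their exponents are bounded on $\A^3_{m}$, by Lemma \ref{lem:mle}. Using $e^y\le1+y+Cy^2$ and that lemma again,
\[
E_\theta\big[e^{-R^0_m+B_1V_m};\A^3_m\big]\le1+C/m.
\]
Fatou's lemma now gives $\E_\bt Z\le e^{C\varepsilon^2}\le1+C\varepsilon$. With \eqref{eq:low} and Lemma \ref{lem:fact}, this proves both parts. \qed

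\subsection{Proof of Proposition \ref{prop:mle}}

Let $\varepsilon'=\sum_am_a^{-1/2}$. As before, assume $\varepsilon'\le1$ and $m_a\ge m_0$. Take
\[
f(X)=\prod_a\I\{F^0_{a,N_a}\}\prod_{i\le N_a}p_{\hat\theta_{a,N_a}}(Y_{a,i}).
\]
In the notation of Lemma \ref{lem:mle}, $Z=\prod_ae^{-R^0_{a,N_a}}\I\{\mathcal B^1_{a,N_a}\}$.

The variables $R_a^*=\sup_{N\ge m_a}|R^0_{a,N}|\I\{\mathcal B^1_{a,N}\}$ are independent. By that lemma they are bounded and have means $O(m_a^{-1/2})$. Hence
\[
\E_\bt Z\le\prod_a\E_\bt e^{R_a^*}\le1+C\varepsilon',\qquad
\E_\bt(1-Z)_+\le\sum_a\Big(\frac C{m_a}+\E_\bt R^*_a\Big)\le C\varepsilon'.
\]
Apply Lemma \ref{lem:fact}. \qed

\subsection{Proof of Proposition \ref{prop:wap}}

Let $Z_\bt=g_\bt f/L_\bt$. By the definition of $\varphi^*$, the function $(\varphi^*-\varphi)f\int g_\bt\,d(w_1-\gamma w_0)$ is nonnegative. Integrating it over records gives
\[
\int\E_\bt[(\varphi^*-\varphi)Z_\bt]\,d(w_1-\gamma w_0)(\bt)\ge0.
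\]
By Theorem \ref{thm:main}(i), replacing $Z_\bt$ with $1$ changes the left side by at most $C(1+\gamma)\varepsilon$. The claim now follows from the size constraint on $\varphi$. \qed

\subsection{Proof of Theorem \ref{thm:local} and equation \eqref{eq:link}}

Put $\varepsilon^2=(1+H^6)K/n$. We may assume $\varepsilon\le1$ and $n\ge m_0$. Repeat the proof of Theorem \ref{thm:main} with $m=n$, final index $n+N_a$, $R_n^0=0$ and $F_n^0$ the sure event. Summing \eqref{eq:step} now produces the extra factor $e^{nD(\theta_0,\theta_a)}$. It does not depend on the data, and we include it in $g_\bt$.

Since $H\le n^{1/6}$, the event $\A^1_n$ holds surely, and $V_n\le(H^6+B_0)/n$. These facts replace Lemma \ref{lem:mle}. Steps 1--5 then apply with $C(1+H^6)/n$ in place of $C/m$, which proves the theorem.

For \eqref{eq:link}, take $\theta=\theta_0$ and let $v_i$ be the vector $v$ at step $i$. The recursion gives
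\[
(n+N)(\tilde\theta_{n+N}-\theta_0)=\sum_{n<i\le n+N}(v_i-\delta_{i-1}).
\]
On $\A^1_{i-1}$, the variable $v_i-\delta_{i-1}-I(\theta_0)^{-1}\psi_{\theta_0}(Y_i)$ has conditional mean and second moment $O(|\delta_{i-1}|^2)$. By \eqref{eq:exit} and the Cauchy--Schwarz inequality,
\[
E_{\theta_0}\sum_{n<i\le(1+T)n}|\delta_{i-1}|^2\I\{\A^1_{i-1}\}\le C\sqrt T.
\]
By Doob's inequality and \eqref{eq:exit}, the partial sums of these variables are $O_P(1)$, uniformly over $N\le Tn$. Multiplying by $n^{-1/2}I(\theta_0)^{1/2}$ gives \eqref{eq:link}. \qed

\subsection{Proof of Proposition \ref{prop:score}}

Assume $TK\le n$, as otherwise there is nothing to prove. Let
\[
Z=\prod_a\prod_{i}e^{-\rho_{\theta_0,\theta_a}(Y_{a,i})}\I\{M(Y_{a,i})\le\sqrt n\},
\]
where the product runs over the observed outcomes. The function $\ell_\theta-\ell_{\theta_0}-\rho_{\theta_0,\theta}$ is affine in $\psi_{\theta_0}$. Hence $ZL_\bt$ factorizes through $(q_a,x_a)_{a\le K}$.

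By \eqref{eq:rho}, each residual has mean and second moment at most $C_Hn^{-2}$ in absolute value, and it is bounded by $C_H$ when $M\le\sqrt n$. Each factor of $Z$ thus has conditional mean at most $1+C_Hn^{-2}$. There are at most $TKn$ factors, so $\E_\bt Z\le1+C_HTK/n$.

Since $P_\theta(M>\sqrt n)\le Cn^{-2}$, the martingale argument of Step 4 gives $\E_\bt(1-Z)_+\le C_H\sqrt{TK/n}$. Apply Lemma \ref{lem:fact}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We put a prior on a set of well-separated parameter vectors. We then stop when the retained data leave the tester indifferent between the two hypotheses, so that the discarded data determine the best decision.

Because $\Lambda$ is smooth and strictly convex and $\dot\eta$ has full rank, all $\theta,\theta'$ near $\theta_0$ satisfy
\begin{equation}\label{eq:div}
\int\frac{p_\theta^2}{p_{\theta'}}\,d\nu\le e^{C_2|\theta-\theta'|^2},\qquad
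\int\sqrt{p_\theta p_{\theta'}}\,d\nu\le e^{-c_2|\theta-\theta'|^2}.
\end{equation}
Fix $h>0$ with $2C_2h^2\le1/200$, and put $\theta^{(j)}=\theta_0+jhu/\sqrt m$ for $j=0,1$.

Let $s$ be the statistic recorded for a treatment that is sampled exactly $m$ times. It is either the MLE or the score sum. Take $\lambda=\lambda_0/\sqrt m$ from Lemma \ref{lem:loss}. Call such a treatment \emph{good} if the conditional laws of its sample given the observed $s$, under $\theta^{(0)}$ and $\theta^{(1)}$, are at total variation distance at least $\lambda$. Set
\[
k=\min\{\lfloor K/2\rfloor,m\},\qquad \kappa=\lambda\sqrt k\le1.
\]
It suffices to prove a power loss of at least $c\kappa$.

\subsubsection*{Step 1: The prior and the design}
Let $\mathcal C\subset\{0,1\}^k$ be a maximal set with pairwise Hamming distances at least $k/4$. Open balls of radius $k/4$ around its points cover the cube. Hoeffding's inequality then gives the Gilbert--Varshamov bound $|\mathcal C|\ge e^{k/8}$. In particular, $|\mathcal C|\ge2$.

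Draw $J$ uniformly from $\mathcal C$. For $a\le k$, treatment $a$ has parameter $\theta^{(J_a)}$ and treatment $k+a$ has parameter $\theta_0+\sigma J_au$, where $0<\sigma\le h/\sqrt m$. Any other treatment has parameter $\theta_0$.

Sample every treatment $m$ times, and call the end of this stage time $0$. Then sample treatments $k+1,\dots,2k$ in rotation, one outcome at a time, up to time $t_1=kn_1$. The values of $\sigma$ and $n_1$ are chosen in Step 3.

The \emph{retained data} consist of $s$ for treatments $1,\dots,k$ and all outcomes of the other treatments. Let $\pi_t$ be the posterior of $J$ given the retained data at time $t$. For a set $\mathcal H\subset\mathcal C$, the design stops at
\[
\tau=\min\{t:\pi_t(\mathcal H)\ge3/4\}\wedge t_1 .
\]
Note that $S$ is a function of the retained data at $\tau$.

Give a test the payoff $\E[\varphi\cdot(\I\{J\in\mathcal H\}-3/4)]$. The payoffs of two tests differ by at most the largest difference between their power functions on the support of the prior. Let $\varphi$ be the Bayes test based on all the data. Its conditional payoff given the retained data is at least $(\pi_\tau(\mathcal H)-3/4)_+$, which is the most that any $\bar\varphi(S)$ can earn. We show that, for some $\mathcal H$, it exceeds this by $c\kappa$ on an event whose probability is bounded below.

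\subsubsection*{Step 2: The gain from the discarded data}
Let $b_0\le1/256$ be an absolute constant, fixed below. Let $\Gamma$ be the following event, which is determined by the retained data:
\begin{itemize}
\item at most $k/8$ of the first $k$ treatments are not good;
\item $3/4\le\pi_\tau(\mathcal H)\le3/4+b_0\kappa$;
\item some $j^*\in\mathcal H$ has $\pi_\tau(\mathcal H\setminus\{j^*\})\le b_0$.
\end{itemize}
Condition on retained data in $\Gamma$. Given also $J$, the samples of the first $k$ treatments are independent, each with its conditional law given $s$.

For a good treatment $a$, there is an event $B_a$ whose conditional probability under $\theta^{(1)}$ exceeds that under $\theta^{(0)}$ by some $\lambda_a\ge\lambda$. Let $\bar p_a$ be the average of the two probabilities. Toss a coin that shows $1$ with probability
\[
\frac12+\frac{\lambda}{2\lambda_a}\big(\I\{B_a\}-\bar p_a\big)
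\]
and $0$ otherwise. Given $J$ and the retained data, the coins are independent, and coin $a$ equals $J_a$ with probability $1/2+\lambda/4$.

Let $k'$ be the number of coins, and let $W$ be the number that agree with $j^*$. Consider the test $\Phi((W-k'/2)/\sqrt k)$, where $\Phi$ is the standard normal distribution function. Its rejection probability $\beta(r)$ depends only on the number $r$ of good coordinates at which $J$ and $j^*$ differ. Changing the bias of one coin gives
\[
\beta(r)-\beta(r+1)=\frac\lambda2\,\E\big[\Phi(W'+k^{-1/2})-\Phi(W')\big],
\]
where $W'$ is the contribution of the other coins to $W$, minus $k'/2$, divided by $\sqrt k$. Since $\kappa\le1$, we have $|\E W'|\le1$, and $\operatorname{Var}W'\le1$. By Chebyshev's inequality, the difference lies between $c_1\lambda/\sqrt k$ and $\lambda/\sqrt k$ for an absolute constant $c_1\in(0,1]$.

Every $j\ne j^*$ differs from $j^*$ in $r_j\ge k/8$ good coordinates. Therefore
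\[
c_1\kappa/8\le\beta(0)-\beta(r_j)\le\kappa .
\]
Set $b_0=c_1/256$. On $\Gamma$ we have $\pi_\tau(\mathcal C\setminus\mathcal H)\ge1/8$. The conditional payoff of the test is thus at least
\[
\beta(0)\Big(\pi_\tau(\mathcal H)-\frac34\Big)+\frac34\cdot\frac18\cdot\frac{c_1\kappa}8-\frac14b_0\kappa\ \ge\ 2b_0\kappa .
\]
The Bayes test does at least as well, while a test based on the retained data earns at most $b_0\kappa$. The gain on $\Gamma$ is therefore at least $b_0\kappa$.

\subsubsection*{Step 3: The probability of $\Gamma$}
Choose $\mathcal H$ at random, including each codeword independently with probability $p_0=0.03\,b_0$. Condition on $J\in\mathcal H$. This does not change the joint law of $J$ and the unstopped data. We bound the probabilities of five events.

(a) \emph{More than $k/8$ of the first $k$ treatments are not good.} By Lemma \ref{lem:loss} and Markov's inequality, the probability is at most $0.08$.

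(b) \emph{$\pi_0(J)\ge0.7$.} Let $f_j$ be the density of the retained data at time $0$ given $J=j$. By Jensen's inequality, data processing and \eqref{eq:div},
\[
\E\pi_0(J)\le\frac1{|\mathcal C|^3}\sum_{j,j'}\int\frac{f_j^2}{f_{j'}}\le\frac{e^{k/200}}{|\mathcal C|}\le|\mathcal C|^{-0.96}<0.515.
\]
The probability is thus at most $0.74$.

(c) \emph{$\pi_t(\mathcal H\setminus\{J\})>b_0$ for some $t\le t_1$.} Let $\mathcal H'$ be a copy of $\mathcal H$ independent of everything else. Jointly with $J$ and the data, $\mathcal H\setminus\{J\}$ has the same law as $\mathcal H'\setminus\{J\}$. The process $\pi_t(\mathcal H')$ is a nonnegative martingale with mean $p_0$. The probability is thus at most $p_0/b_0=0.03$.

(d) \emph{$\pi_{t_1}(J)<3/4$.} On this event, the likelihood ratios of the other codewords against $J$ sum to more than $1/3$. Their square roots then sum to more than $1/\sqrt3$. By \eqref{eq:div}, the probability is at most $\sqrt3\,2^k\exp(-c_2n_1\sigma^2k/4)$. This is at most $0.03$ if $n_1=\lceil C_3/\sigma^2\rceil$ with $C_3$ large.

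(e) \emph{$|\pi_t(\mathcal H)-\pi_{t-1}(\mathcal H)|>b_0\kappa$ for some $1\le t\le t_1$.} One outcome $Y$ changes the posterior log-odds, and hence the posterior probability, by at most $\sigma M(Y)$. By a union bound, the probability is at most
\[
Ckn_1(\sigma/\kappa)^{12}\le C\sigma^{10}m^6k^{-5}.
\]
This is at most $0.03$ if $\sigma=c_3\min\{m^{-1/2},k^{1/2}m^{-3/5}\}$ with $c_3\le h$ small.

With conditional probability at least $0.09$, none of the five events occurs. In that case $\pi_0(\mathcal H)<3/4\le\pi_{t_1}(\mathcal H)$, and $\Gamma$ holds with $j^*=J$. Averaging over $\mathcal H$, we find a fixed set $\mathcal H$ for which $\Gamma$ has probability at least $0.09\,p_0$. By Steps 1 and 2, the power loss is then at least $0.09\,p_0b_0\kappa$.

Finally, $K\ge m^{1/5}$ implies $\sigma\ge cm^{-1/2}$, and so $n_1\le Cm$. \qed

\section{Additional results}

\subsection{Approximate factorization}

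\begin{lem}\label{lem:fact}
Let $S$ be any statistic, and let $Z_\bt=g_\bt(S)f(X)/L_\bt(X)$ with $g_\bt,f\ge0$. Suppose that $\E_\bt Z_\bt\le1+\epsilon$ and $\E_\bt(1-Z_\bt)_+\le\epsilon$ for all $\bt$ in some set. Then $\E_\bt|Z_\bt-1|\le3\epsilon$ on that set. Moreover, for every test $\varphi$ there is a test $\bar\varphi(S)$ that satisfies \eqref{eq:match} on that set with bound $3\epsilon$.
\end{lem}

\begin{proof}
The first claim follows from $|Z-1|=2(1-Z)_++Z-1$.

The design stops almost surely and the densities are positive. Hence $X$ has density $L_\bt$ with respect to a $\sigma$-finite measure $\mu$ that does not depend on $\bt$. Let $Q_\bt$ be the finite measure with $\mu$-density $g_\bt(S)f$. If all the $Q_\bt$ vanish, then $\epsilon\ge1$ and there is nothing to prove.

Otherwise, recall that a dominated family of finite measures has a countable subfamily with the same null sets (Halmos and Savage, 1949). A positive combination of this subfamily is a probability measure $Q_*$, with density $g_*(S)f$, that dominates every $Q_\bt$. The derivative $dQ_\bt/dQ_*=g_\bt/g_*$ is a function of $S$.

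Let $\bar\varphi$ be a $[0,1]$-valued version of $E_{Q_*}[\varphi\mid S]$. Then
\[
\E_\bt[Z_\bt(\varphi-\bar\varphi)\I\{S\in B\}]=0
\]
for all $\bt$ and $B$. Since $|\varphi-\bar\varphi|\le1$, the second claim follows from the first.
\end{proof}

\subsection{Supporting result for the initial sample}

For one treatment, let $C_0=1+\sup_\theta E_\theta M$ and define
\begin{gather*}
G_N(t)=\sum_{i\le N}\ell_t(Y_i)+ND(\hat\theta_N,t),\qquad R^0_N=G_N(\theta)-G_N(\hat\theta_N),\\
F^0_N=\Big\{\sum_{i\le N}M(Y_i)\le C_0N,\ \ |\nabla^2G_N(\hat\theta_N)|\le N^{2/3}\Big\},\\
\mathcal B^r_N=F_N^0\cap\big\{|\hat\theta_N-\theta|\le rN^{-1/3}\big\}.
\end{gather*}
The event $F_N^0$ does not involve $\theta$. Also $\mathcal B^r_m=\A^r_m$.

\begin{lem}\label{lem:mle}
Let $\theta\in\Theta$, $m\ge m_0$ and $r\in\{1,3\}$. Then $|R_N^0|\le C$ on $\mathcal B^r_N$ for all $N\ge m$, and
\begin{gather*}
P_\theta\Big(\bigcap_{N\ge m}\mathcal B^1_N\Big)\ge1-\frac Cm,\qquad
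E_\theta\sup_{N\ge m}|R_N^0|\I\{\mathcal B^1_N\}\le\frac C{\sqrt m},\\
\big|E_\theta[R_m^0;\mathcal B_m^r]\big|+E_\theta\big[(R_m^0)^2+m^2|\hat\theta_m-\theta|^6;\mathcal B^r_m\big]\le\frac Cm.
\end{gather*}
\end{lem}

\begin{proof}
For $1\le j\le4$,
\[
\nabla^jG_N(t)=\sum_{i\le N}\nabla^j\ell_t(Y_i)-NE_{\hat\theta_N}\nabla^j\ell_t.
\]
This is $O(N)$ whenever $\sum_iM(Y_i)\le C_0N$. On $\mathcal B^r_N$ the MLE is interior to $\Theta'$, so $\nabla G_N(\hat\theta_N)=0$. Taylor's theorem then gives
\[
|R^0_N|\le C\big(N^{2/3}|\hat\theta_N-\theta|^2+N|\hat\theta_N-\theta|^3\big)\le C.
\]

Fix a small $\varrho>0$. By identifiability and compactness, there is $d_0>0$ such that $D(\theta,t)\ge d_0$ whenever $\theta\in\Theta$, $t\in\Theta'$ and $|t-\theta|\ge\varrho/2$. Take a finite net of $\Theta'$ with mesh $\min\{\varrho/2,d_0/(2C_0)\}$.

Let $U_N$ be the vector of centered sums, over the first $N$ outcomes, of the following functions: $M$; the differences $\ell_t-\ell_\theta$ for $t$ in the net; and $\nabla^j\ell_\theta$ for $j=1,2,3$. Denote the last three components by $U^{(j)}_N$. The Doob and Rosenthal inequalities give $E_\theta\max_{N\le n}|U_N|^p\le Cn^{p/2}$ for $2\le p\le12$. For a small constant $c_0$, let
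\[
\mathcal E=\big\{|U_N|\le c_0N^{2/3}\text{ for all }N\ge m\big\}.
\]
Summing over dyadic ranges of $N$, with $p=6$ and $p=3$, we obtain
\begin{equation}\label{eq:dyadic}
P_\theta(\mathcal E^c)\le\frac Cm,\qquad E_\theta\sup_{N\ge m}\frac{|U_N|^3}{N^2}\le\frac C{\sqrt m}.
\end{equation}

Work on $\mathcal E$, and put $e=\hat\theta_N-\theta$. Here $\sum_iM(Y_i)\le C_0N$. If $t\in\Theta'$ and $|t-\theta|\ge\varrho$, comparison with the nearest point of the net gives
\[
\sum_{i\le N}(\ell_t-\ell_\theta)(Y_i)\le-Nd_0/2+|U_N|<0.
\]
Thus $|e|<\varrho$, and the likelihood equation reads
\[
0=U_N^{(1)}+\big(U_N^{(2)}-NI(\theta)\big)e+O(N|e|^2).
\]
For small $\varrho$ and large $m_0$, it follows that
\[
|e|\le C|U_N|/N,\qquad e=N^{-1}I(\theta)^{-1}U_N^{(1)}+O(|U_N|^2/N^2).
\]

For $j=2,3$, \eqref{eq:basic} gives
\[
\nabla^jG_N(\theta)=U_N^{(j)}-NE_\theta\big[(\psi_\theta^\intercal e)\nabla^j\ell_\theta\big]+O(|U_N|^2/N)=O(|U_N|),
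\]
where $e$ is held fixed in the expectation. Since $\nabla^{j+1}G_N=O(N)$, we have $\nabla^jG_N=O(|U_N|)$ on the whole segment from $\theta$ to $\hat\theta_N$. For small $c_0$, this shows that $\mathcal E\subset\mathcal B^1_N$. It also shows that
\[
|R_N^0|\le C|U_N|^3/N^2,\qquad R_N^0=\tfrac12e^\intercal\nabla^2G_N(\theta)e+O(|U_N||e|^3).
\]
Substituting the two expansions above, we get
\[
R_N^0=N^{-2}\mathcal Q(U_N)+O(|U_N|^4/N^3),
\]
where $\mathcal Q$ is a homogeneous cubic polynomial with bounded nonrandom coefficients.

Third moments of independent centered sums are additive, so $E_\theta\mathcal Q(U_m)=O(m)$. By the Cauchy--Schwarz inequality and \eqref{eq:dyadic}, $E_\theta[|\mathcal Q(U_m)|;\mathcal E^c]=O(m)$. Therefore $|E_\theta[R_m^0;\mathcal E]|\le C/m$.

On $\mathcal E$, both $(R_m^0)^2$ and $m^2|\hat\theta_m-\theta|^6$ are at most $C|U_m|^6/m^4$, whose mean is $O(1/m)$. Off $\mathcal E$, every integrand in the lemma is bounded, so it contributes $O(1/m)$. Together with \eqref{eq:dyadic}, this proves all the claims.
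\end{proof}

\subsection{Supporting result for the lower bound}

\begin{lem}\label{lem:loss}
Suppose Assumptions \ref{asm:smooth} and \ref{asm:curved} hold, and take $h,\theta^{(0)},\theta^{(1)}$ as in the proof of Theorem \ref{thm:lower}. Let $s$ be the MLE, or the score sum at $\theta_0$, from $m$ outcomes. There is $\lambda_0\in(0,1]$ such that the following holds for all large $m$. With probability at least $0.99$ under each of $\theta^{(0)}$ and $\theta^{(1)}$, the two conditional laws of the sample given $s$ are at total variation distance at least $\lambda_0/\sqrt m$.
\end{lem}

\begin{proof}
Work under $\theta_0$. Let $\mu(\theta)=E_\theta z$, let $\Sigma$ be the covariance matrix of $z$, and let $\bar z$ be its sample mean. Derivatives without an argument are evaluated at $\theta_0$. Thus $\dot\mu=\Sigma\dot\eta$ and $I(\theta_0)=\dot\eta^\intercal\Sigma\dot\eta$. Decompose
\[
\sqrt m\,(\bar z-\mu(\theta_0))=\dot\mu\,Z_m+A_m,\qquad A_m\in\ker\dot\eta^\intercal .
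\]

We use the following local limit theorem (Bhattacharya and Ranga Rao, 1976, Section 19). Normalized sums of iid centered vectors with finite third moments converge to their Gaussian limit in total variation if some partial sum has a nonzero absolutely continuous component. Hence $(Z_m,A_m)$ converges in total variation to $(Z,A)$, where $Z$ and $A$ are independent, centered, nondegenerate Gaussian vectors in $\mathbb R^d$ and $\ker\dot\eta^\intercal$.

Let $L$ be the likelihood ratio of $\theta^{(1)}$ to $\theta^{(0)}$. Up to an additive constant,
\[
\ln L=m\big(\eta(\theta^{(1)})-\eta(\theta^{(0)})\big)^\intercal\bar z .
\]
The score sum is equivalent to $Z_m$. Expanding $\eta$ gives
\begin{equation}\label{eq:L}
\ln L=(\text{a function of }s)+m^{-1/2}\big(A_m^\intercal\gamma(Z_m)+o_P(1)\big),
\end{equation}
where $\gamma\equiv\frac12h^2\ddot\eta[u,u]$.

Now consider the MLE. By Lemma \ref{lem:mle} it is consistent, and with probability tending to one it solves $\dot\eta(\hat\theta)^\intercal(\bar z-\mu(\hat\theta))=0$. By the implicit function theorem it is then a $C^1$ function of $\bar z$, with derivative $I(\theta_0)^{-1}\dot\eta^\intercal$ at $\mu(\theta_0)$. Put $\hat Z_m=\sqrt m(\hat\theta-\theta_0)$. The maps $(Z_m,A_m)\mapsto(\hat Z_m,A_m)$ converge to the identity in $C^1$ on compact sets.By a change of variables and Scheff\'e's lemma, $(\hat Z_m,A_m)$ also converges to $(Z,A)$ in total variation. By the likelihood equation, $\ln L$ equals a function of $\hat\theta$ plus
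\[
m\Big(\eta(\theta^{(1)})-\eta(\theta^{(0)})-\dot\eta(\hat\theta)(\theta^{(1)}-\theta^{(0)})\Big)^\intercal\big(\bar z-\mu(\hat\theta)\big).
\]
Since $\sqrt m(\bar z-\mu(\hat\theta))=A_m+o_P(1)$, equation \eqref{eq:L} holds with $\hat Z_m$ in place of $Z_m$ and with
\[
\gamma(\,\cdot\,)=\tfrac12h^2\ddot\eta[u,u]-h\,\ddot\eta[u,\cdot\,].
\]

In both cases the orthogonal projection of $\gamma$ on $\ker\dot\eta^\intercal$ is an affine function. It is nonzero at the origin by Assumption \ref{asm:curved}, and hence nonzero almost everywhere. Given $Z$, the variable $A^\intercal\gamma(Z)$ is therefore almost surely a centered, nondegenerate normal.

Let $\bar L=E_{\theta_0}[L\mid s]$. Among intervals of a given length, the centered one has the largest probability under a centered normal law. So \eqref{eq:L} and convergence in total variation imply, for $x>0$,
\[
\limsup_{m\to\infty}P_{\theta_0}\big(|\ln(L/\bar L)|\le x/\sqrt m\big)\le P\big(|A^\intercal\gamma(Z)|\le2x\big).
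\]
Choose $x\in(0,1]$ so that the right side is less than $10^{-5}$.

Consider the values of $s$ at which the event on the left has conditional probability above $1/2$. For large $m$, they have probability at most $2\cdot10^{-5}$ under $\theta^{(0)}$. Since $E_{\theta_0}L^2\le2$ by \eqref{eq:div}, the Cauchy--Schwarz inequality shows that they have probability less than $0.01$ under $\theta^{(1)}$. At every other value of $s$, the conditional total variation distance is
\[
\tfrac12E_{\theta_0}\big[\,|L/\bar L-1|\ \big|\ s\big]\ge\tfrac14\big(1-e^{-x/\sqrt m}\big)\ge\frac{x}{8\sqrt m}.
\]
Take $\lambda_0=x/8$.
\end{proof}

\end{document}
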